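\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{enumitem,microtype,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\cl}{cl}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\operatorname{poly}}

\title{Short Proofs for Robust Dedicated Actuator Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give simpler proofs of the three main results of Wang and Dong on placing dedicated actuators so that an $n$-state system stays structurally controllable after up to $k$ actuator failures. Let $d$ be the matching deficiency and $\ell$ the encoding length of the nonnegative costs. When all actuators are vulnerable, there is an $O(n^3)$-time $3/2$-approximation for unit costs and $k=1$, and a deterministic exact algorithm with running time $2^{O((d+k)^4)}\poly(n,\ell)$. When some may be safe and $d,k\ge1$, a one-sided randomized algorithm solves a feasible instance optimally with probability at least $1-\delta$ in $2^{O(kd(d+k)\log(d+1))}\poly(n,\ell,\log(1/\delta))$ time. We derive the ratio $3/2$ from Hall's theorem and a short parity induction, without matroids or the Tutte--Berge formula. For the deterministic algorithm we make the objective additive, so that one capacity rule and one exchange suffice. For the randomized algorithm we replace symbolic certificates by a cheapest-path computation on numerical matrices.
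\end{abstract}

\section{Introduction}
A network whose couplings are known only through their zero pattern can be controlled, for almost all values of those couplings, from a suitable set of actuated states~\cite{Lin,PKA}. If actuators can break down, this set needs some slack. The robust placement problem asks for a cheapest set of states, with one actuator each, that keeps the system structurally controllable when up to $k$ vulnerable actuators are lost.

A failure can do harm in two ways. It can leave a source component of the state graph without an input, or it can leave a set of unactuated states that cannot be matched to distinct in-neighbors. The second danger is measured by the deficiency $d$, the number of states missed by a maximum matching.

Wang and Dong~\cite{WD} give three algorithms for this problem, which together form the main result of their paper. We prove all three guarantees, with the same hypotheses and running times, and assume none of their lemmas. Each proof rests on one simplification; Table~\ref{tab:results} shows what it replaces.

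\begin{enumerate}[leftmargin=*]
\item For one failure, unit costs and no safe locations, their algorithm solves a flow relaxation and then buys backups, each serving one or two actuators. We keep the algorithm and change its analysis. From any robust placement $X$ we construct a valid choice of at most $|X|/2$ backups, by a parity induction on a system of distinct representatives (Theorem~\ref{thm:approx}).

\item For nonnegative costs and no safe locations, we start from the cheapest set with $k+1$ states in each source component. Every solution arises from it by disjoint moves, each involving at most two states. The prices of moves add up, so the cost of completing a partial solution never has to be analyzed (Corollary~\ref{cor:det}).

\item For nonnegative costs with safe locations allowed, we summarize a selection by a $d\times(d+k)$ matrix with one summand per element. One fixed polynomial in this matrix detects whether the matching condition survives all failures. It remains to find a cheapest path on which that polynomial is nonzero, which takes only Gaussian elimination (Theorem~\ref{thm:random}).
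\end{enumerate}

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two sets of proofs.}\label{tab:results}
\begin{tabular}{@{}p{0.25\linewidth}p{0.40\linewidth}p{0.28\linewidth}@{}}
\toprule
Model & Proof in \cite{WD} & Proof here\\
\midrule
Unit cost, $k=1$,\newline all vulnerable & Dual matroid, ranks of cocircuit unions, Tutte--Berge formula & Hall's theorem and parity\\[3pt]
Weighted,\newline all vulnerable & Marginal completion prices, two nested capacities, two exchanges & Additive prices, one capacity, one exchange\\[3pt]
Weighted,\newline mixed failures & A symbolic polynomial for each partial witness, formal substitutions, past and future failures & A numerical matrix and one fixed polynomial\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The ratio $3/2$ improved the ratio $5/2$ of Po\c{c}as, Pequito and Ramos; see~\cite{WD} for the history. Adjiashvili, Bindewald and Michaels~\cite{ABM} describe backups by alternating paths in node-robust assignment, and we do the same. Our pairing lemma can also be deduced from Lov\'asz's theorem on forests of representatives~\cite{Lovasz} and Kotzig's pairing of adjacent edges~\cite{Kotzig}. Its proof here merges those two ideas into one induction.

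Both exact algorithms owe much to work on fault-tolerant matroid bases. Lemma~\ref{lem:small} and the exchange in Lemma~\ref{lem:exchange} are due to Bentert, Fomin, Golovach and Morelle~\cite{BFGL}. Kundu, Nandi and Saurabh~\cite{KNS} extended them to safe elements and proved the count in Lemma~\ref{lem:exchange}; our encoding unrolls their deletion--contraction argument. From~\cite{KNS} we also take rank-dependent capacities, which resemble the covering kernel of Langerman and Morin~\cite{LM}, and the use of Vandermonde moments in a product of determinants. Keeping a cheapest linear basis of partial solutions is the method of representative families~\cite{FLPS}. The group counters and the sampling step follow~\cite{WD}, where suggestions on both are credited to Saurabh.

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:approx}, \ref{sec:quota} and~\ref{sec:mixed} contain the three proofs, and Section~\ref{sec:end} states their scope.

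\section{System model and graph conditions}\label{sec:model}
Let $E=\{1,\dots,n\}$, $n\ge1$, index the states of $\dot x=Ax+B_Pu$. The matrix $A$ has a pattern $\bar A\in\{0,\star\}^{n\times n}$ whose $\star$ entries are independent parameters. A \emph{placement} $P\subseteq E$ gives each of its states one input acting on that state alone. It costs $w(P)=\sum_{e\in P}w(e)$, where the $w(e)\ge0$ have total binary length $\ell$.

The \emph{status} of a state is vulnerable if it lies in a given set $V\subseteq E$, and safe otherwise. A \emph{failure} of $P$ is a set $F\subseteq P\cap V$ with $|F|\le k$. We call $P$ \emph{robust} if the inputs at $P\setminus F$ make the system structurally controllable for every failure $F$. We write $Y+x$ and $Y-x$ for adding and removing one element.

The state graph has an arc $j\to i$ when $\bar A_{ij}=\star$. Let $S_1,\dots,S_s$ be its \emph{source components}, the strongly connected components that no arc enters from outside. Let $N(U)$ be the set of all in-neighbors of states in $U$. A set $I\subseteq E$ is \emph{matchable} if there is an injection $\mu\colon I\to E$ with $\mu(i)\in N(i)$ for all $i\in I$. The largest matchable sets have size $n-d$.

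By the classical criterion~\cite{Lin,PKA}, a system is structurally controllable exactly when every state is reachable from an input and the states can be assigned distinct in-neighbors among the states and inputs. A dedicated input can be assigned only to its own state. So inputs at $Y$ suffice exactly when $Y$ meets every $S_i$ and $E\setminus Y$ is matchable. Give a vulnerable state the \emph{strength} $\sigma(e)=1$ and a safe state the strength $\sigma(e)=k+1$. A set can fail entirely exactly when its total strength is at most $k$. Hence $P$ is robust if and only if
\begin{align}
 &E\setminus(P\setminus F)\text{ is matchable for every failure $F$, and}\label{eq:match}\\
 &\sigma(P\cap S_i)\ge k+1\text{ for every $i$.}\label{eq:access}
\end{align}

We use Hall's theorem, integral flows and elementary matroid theory as in~\cite{Schrijver}.

\section{The 3/2-approximation by parity}\label{sec:approx}
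In this section $k=1$, $V=E$, and all costs are one. If some $S_i$ is a single state, then \eqref{eq:access} cannot hold. Otherwise every state has an in-neighbor, so $E$ is robust. Assume the latter, and let $\OPT$ be the least size of a robust placement.

\subsection{The relaxation and its backups}
Let $I$ be a largest matchable set with $|I\cap S_i|\le|S_i|-2$ for all $i$, let $\mu$ match it, and put $P=E\setminus I$. Then $P$ satisfies \eqref{eq:access}. The complement of any robust placement is a candidate for $I$, so $|P|\le\OPT$.

Form an auxiliary digraph on $E$ with an arc from $u$ to $v\in I$ whenever $\mu(v)\in N(u)$, meaning that $u$ could take over the partner of $v$. For $p\in P$ let $C_p$ be the set of states reachable from $p$ in this digraph. All arcs end in $I$, so $C_p\cap P=\{p\}$. Call $p$ \emph{critical} if $N(C_p)\subseteq\mu(I)$, and let $D$ be the set of critical states.

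\begin{lemma}\label{lem:backup}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $Z\subseteq I$ meets $C_p$ for every $p\in D$, then $P\cup Z$ is robust.
\item If $X$ is robust and $\varnothing\ne R\subseteq D$, then $\bigl|X\cap\bigcup_{p\in R}C_p\bigr|>|R|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If all of $P$ survives, the unactuated states lie in $I$ and are matchable. Suppose $p\in P$ fails. Given $e\in C_p$, let each state before $e$ on a path from $p$ to $e$ take the partner of its successor. This matches $I+p-e$ into $\mu(I)$. If $p$ is critical, take $e\in Z$, which needs no partner. Otherwise take an $e$ with an in-neighbor outside $\mu(I)$, and match $e$ to it.

(b) Put $U=\bigcup_{p\in R}C_p$. Each member of $N(U)$ equals $\mu(v)$ for some $v\in I$, and then $v\in U$. Thus $|N(U)|\le|U\cap I|=|U|-|R|$. Any set with a matchable complement therefore contains at least $|R|$ states of $U$. Apply this to $X$ to find some $x\in X\cap U$, and then apply it to $X-x$.
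\end{proof}

\subsection{A pairing lemma}
\begin{lemma}\label{lem:pair}
Let $(A_p)_{p\in D}$ be subsets of a finite set $X$ with $\bigl|\bigcup_{p\in R}A_p\bigr|>|R|$ for every nonempty $R\subseteq D$. Then $D$ has a partition into at most $|X|/2$ classes, each a singleton or a pair $\{p,q\}$ with $A_p\cap A_q\ne\varnothing$.
\end{lemma}
\begin{proof}
Hall's theorem gives distinct representatives $f(p)\in A_p$. We claim that, for every $R\subseteq D$, each $p\in R$ can choose an element of $A_p$ so that every element of $f(R)$ is chosen an even number of times. This is trivial for $R=\varnothing$. Otherwise the hypothesis gives $p\in R$ and $y\in A_p\setminus f(R)$. Let $R-p$ choose by induction. Then let $p$ choose $f(p)$ if that element has been chosen an odd number of times, and $y$ if not. The counts on $f(R-p)$ do not change, so the claim follows.

Take $R=D$ and pair off members that made the same choice. At most one is left over for each element of $X\setminus f(D)$. There are thus $t\le|X|-|D|$ singletons, and $(|D|+t)/2\le|X|/2$ classes.
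\end{proof}

\subsection{The algorithm and its ratio}
\begin{algorithm}[Wang and Dong~\cite{WD}]\label{alg:approx}
Reject if a source component is a single state. Otherwise compute $P$ and the sets $C_p$. Find a maximum matching in the graph on $D$ that joins distinct $p,q$ when $C_p\cap C_q\ne\varnothing$. Return $P$ together with one state of $C_p\cap C_q$ for each matched pair and one state of $C_p-p$ for each unmatched $p\in D$.
\end{algorithm}

\begin{theorem}[{\cite{WD}}]\label{thm:approx}
For any state graph, with unit costs, $k=1$ and all actuators vulnerable, Algorithm~\ref{alg:approx} returns a robust placement of size at most $\frac32\OPT$ or correctly reports infeasibility. It uses $O(n^3)$ operations and $O(n^2)$ space.
\end{theorem}
\begin{proof}
Infeasibility was settled above, so let $X$ be an optimal placement. Lemma~\ref{lem:backup}(b) shows that $C_p-p\ne\varnothing$ for $p\in D$. All added states lie in $I$, so the output is robust by Lemma~\ref{lem:backup}(a). A maximum matching partitions $D$ into the fewest possible singletons and adjacent pairs. By Lemma~\ref{lem:backup}(b), Lemma~\ref{lem:pair} applies to the sets $A_p=X\cap C_p$, so there are at most $|X|/2$ classes. The output has size at most $|P|+|X|/2\le\frac32\OPT$.

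To compute $I$ and $\mu$, use a flow network with unit arcs from a source to a copy $j'$ of each state $j$, and from $j'$ to $v$ whenever $j\in N(v)$. Each state $v$ has one outgoing unit arc. It leads to a node for $S_i$ if $v\in S_i$, and to the sink if $v$ is in no source component. The node for $S_i$ has an arc of capacity $|S_i|-2$ to the sink. Integral flows correspond to the admissible pairs $(I,\mu)$, and a maximum flow needs at most $n$ augmentations of cost $O(n^2)$. The sets $C_p$ need at most $n$ graph searches, and their intersections need $O(n^2)$ tests of cost $O(n)$. A maximum matching takes $O(n^3)$ operations~\cite{Gabow}. Each step fits in $O(n^2)$ space.
\end{proof}

\section{Source quotas through additive moves}\label{sec:quota}
The matchable sets are the independent sets of a transversal matroid. Its dual has rank $d$, and $Y$ spans the dual exactly when $E\setminus Y$ is matchable. Independence in the dual can be tested by one bipartite matching computation.

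We therefore work with any matroid $M$ of rank $r$ on $E$ and any disjoint nonempty \emph{groups} $S_1,\dots,S_s$. A set $C$ is \emph{resilient} if $C\setminus F$ spans $M$ for every failure $F$ of $C$. Supersets of resilient sets are resilient. For the dual just described, resilience is condition~\eqref{eq:match}. We seek a cheapest resilient $P$ subject to quotas $|P\cap S_i|\ge\beta_i$ in this section, and subject to \eqref{eq:access} in the next.

Both problems are polynomial when $r=0$ or $k=0$. If $r=0$, every set is resilient and each group is handled separately by sorting. If $k=0$, then \eqref{eq:access} is the quota $\beta_i=1$. The complements of solutions are then the independent sets of $M^*$ with at most $|S_i|-\beta_i$ elements in each group, and weighted matroid intersection~\cite{Schrijver} finds a heaviest one. From now on $r,k\ge1$, and
\[
 b=(k+1)r,\qquad H=\binom{r+k-1}{k}.
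\]

\subsection{Witnesses and exchanges}
We include proofs of two known facts~\cite{BFGL,KNS}.

\begin{lemma}\label{lem:small}
Every resilient set $P$ has a resilient subset of size at most $b$.
\end{lemma}
\begin{proof}
Starting with $P$, remove a maximal independent subset of what remains $k+1$ times. Let $C$ be the union of these layers, so $|C|\le b$. Each layer spans $P\setminus C$, and a failure $F$ of $C$ misses some layer. Hence $C\setminus F$ spans $P\setminus F$, which spans $M$.
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $C$ be resilient, $x\in C$ and $Y=C-x$. There is a family of at most $H$ flats avoiding $x$ such that $Y+y$ is resilient whenever $y\notin Y$ has the status of $x$ and avoids all these flats.
\end{lemma}
\begin{proof}
Take the proper flats of the form $\Pi=\cl(Y\setminus F)$, where $F$ is a failure of $Y$. Since $(Y\setminus F)+x$ spans, each has rank $r-1$ and avoids $x$. If $y$ survives a failure $F$ of $Y+y$, then $(Y\setminus F)+y$ spans by the choice of $y$. If $y\in F$, the survivors are those of $C$ after the failure $F-y+x$.

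To count the flats, encode $\Pi$ by a word. Start with $B=\varnothing$ and scan $Y$ in a fixed order, skipping elements of $\cl(B)$. For any other element, write $1$ and add it to $B$ if it lies in $\Pi$, and write $0$ if not. At the end $\cl(B)=\Pi$, so the word has $r-1$ ones. It has at most $|F|\le k$ zeros; append zeros until it has exactly $k$. Replaying the scan recovers $B$, and hence $\Pi$, from the word. There are $H$ such words.
\end{proof}

\subsection{Moves and plans}
The quotas are infeasible if some $|S_i|<\beta_i$. Otherwise let $Q$ consist of the $\beta_i$ cheapest elements of each $S_i$, with ties broken arbitrarily. A \emph{move} with \emph{head} $x$ is a set of one of three kinds:
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Action & Move & Condition & Price\\
\midrule
keep $x$ & $\{x\}$ & $x\in Q$ & $0$\\
add $x$ & $\{x\}$ & $x\notin Q$ & $w(x)$\\
replace $q$ by $x$ & $\{x,q\}$ & $x\in S_i\setminus Q$ and $q\in S_i\cap Q$ for some $i$ & $w(x)-w(q)$\\
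\bottomrule
\end{tabular}
\end{center}
There are at most $n^2$ moves, and all prices are nonnegative. A \emph{plan} is a family of pairwise disjoint moves, and its price is the sum of theirs. Applying a plan to $Q$ gives a set that meets the quotas, contains all the heads, and costs $w(Q)$ plus the price of the plan.

Conversely, every $P$ meeting the quotas comes from a plan whose set of heads is $P$. Indeed, $|P\cap S_i|\ge|Q\cap S_i|$, so the elements of $Q\setminus P$ can be replaced by distinct elements of $P\setminus Q$ from the same groups. Then add the rest of $P\setminus Q$ and keep $P\cap Q$.

Call a plan \emph{good} if it has at most $b$ moves and its heads form a resilient set. If $P$ is resilient, its plan contains a good plan by Lemma~\ref{lem:small}, and dropping moves does not raise the price. It therefore suffices to find a cheapest good plan.

\subsection{A bounded set of moves}
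\begin{theorem}[{\cite{WD}}]\label{thm:quota}
Let $M$ have rank $r\ge1$ and be given by an independence oracle, and let $k\ge1$. For nonnegative costs and any $V$, a cheapest resilient set meeting quotas on disjoint groups can be found, or infeasibility reported, deterministically in $(H+2b)^{O(br)}\poly(n,\ell)$ time. This is at most $2^{O((r+k)^4)}\poly(n,\ell)$.
\end{theorem}
\begin{proof}
For a flat $L$ and a set $T\subseteq E$ with $|T|\le2$, the \emph{cell} $[L,T]$ consists of the moves that have their head in $L$ and contain $T$. Assign it the \emph{dimension} $\rk(L)+2-|T|$. Put $t=H+2b$, and call a set of moves \emph{sparse} if it has at most $t^j$ members in each cell of dimension $j$, for every $j$.

For each of the two statuses, scan the moves whose heads have that status in order of nondecreasing price. Retain a move if the set retained in this scan stays sparse. The cell $[E,\varnothing]$ shows that each scan retains at most $t^{r+2}$ moves.

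\paragraph{Exchange.}
Suppose a good plan contains a rejected move $o$ with head $x$. When $o$ was rejected, some cell $[L,T]$ containing $o$, of dimension $j$, already held $t^j$ moves retained in the same scan. None of them costs more than $o$. By Lemma~\ref{lem:exchange}, any of them can replace $o$ in the good plan, unless its head lies in one of at most $H$ flats $\Pi$ avoiding $x$, or it contains one of the fewer than $2b$ elements $e$ used by the other moves.

The moves excluded by $\Pi$ lie in $[L\cap\Pi,T]$, which has dimension less than $j$ because $x\in L\setminus\Pi$. Since $T\subseteq o$ and $e\notin o$, the moves excluded by $e$ lie in the cell $[L,T+e]$ of dimension $j-1$, and there are none if $|T|=2$. So each of fewer than $t$ obstacles excludes at most $t^{j-1}$ of the $t^j$ moves, and some move can replace $o$. By repetition, if a good plan exists, then a cheapest one uses only retained moves.

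\paragraph{Running time.}
Suppose $W$ is sparse and $W+o$ overfills $[L,T]$. Then $T\subseteq o$, and the cell stays overfull if $L$ is shrunk to the closure of the heads of $W+o$ that it contains. It is thus enough to test the subsets $T$ of $o$ and the flats spanned by at most $r$ heads of $W+o$. These give $t^{O(r^2)}$ cells. After the scans, try all $t^{O(br)}$ families of at most $b$ retained moves, checking disjointness and at most $2^b$ failures for each. Finally, $H\le2^{r+k}$ and $b\le(r+k)^2$ give $br\log t=O((r+k)^4)$.
\end{proof}

The theorem also gives the finer exponent $O(b\log(b+1)+br\log(H+1))$ stated in~\cite{WD}. For $r=1$ we have $t=2b+1$. For $r\ge2$ we have $H\ge\max(r,k+1)$, so $t\le3H^2$.

\begin{corollary}[{\cite{WD}}]\label{cor:det}
For any state graph, with nonnegative costs and all actuators vulnerable, a cheapest robust placement can be found, or infeasibility reported, deterministically in $2^{O((d+k)^4)}\poly(n,\ell)$ time.
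\end{corollary}
\begin{proof}
When $V=E$, condition \eqref{eq:access} is the quota $\beta_i=k+1$. Apply Theorem~\ref{thm:quota}, or the polynomial cases above, to the dual of the transversal matroid.
\end{proof}

\section{Mixed failures through cheapest paths}\label{sec:mixed}
\subsection{Paths on which a polynomial is nonzero}
Consider an acyclic digraph, possibly with parallel arcs, in which every arc has a cost and a label in $K^m$ for a field $K$. The cost and label of a path are the sums over its arcs.

\begin{lemma}\label{lem:path}
Let $\Phi$ be a polynomial on $K^m$ of degree at most $\Delta$, where $m,\Delta\ge1$, and put $\Lambda=(\Delta+1)^m$. Among the paths from a given source to a given sink whose label $x$ has $\Phi(x)\ne0$, one can find a cheapest, or report that there is none. This takes at most $\Lambda$ evaluations of $\Phi$ and a number of further operations polynomial in $\Lambda$ and the size of the digraph.
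\end{lemma}
\begin{proof}
For $x\in K^m$, let $\hat x$ list the values at $x$ of all monomials of degree at most $\Delta$. It has at most $\Lambda$ entries. We keep at each vertex a list of paths from the source, starting with the trivial path at the source. At every other vertex $v$, in topological order, extend the listed paths of its predecessors by the arcs into $v$. Scan these candidates by nondecreasing cost, and keep one with label $x$ if $\hat x$ is outside the span of the vectors already kept at $v$. Each list has at most $\Lambda$ paths.

We claim that if \emph{any} polynomial $\psi$ of degree at most $\Delta$ is nonzero on the label of a path from the source to $v$, then it is nonzero on the label of a path listed at $v$ of no greater cost. This is clear at the source. Otherwise let the last arc of the path come from $u$ and have label $\lambda$. Induction at $u$, applied to $x\mapsto\psi(x+\lambda)$, gives a suitable candidate at $v$. Its vector is a linear combination of the vectors of kept paths of no greater cost. Since $\psi(x)$ is linear in $\hat x$, it is nonzero on one of them. This proves the claim, and it remains to evaluate $\Phi$ on the list at the sink.
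\end{proof}

\subsection{One polynomial for resilience}
Let $M$ be represented by column vectors $a_1,\dots,a_n$ spanning $\mathbb Q^r$, numbered so that each group is an interval. Write $v(\tau)$ for the row vector $(1,\tau,\dots,\tau^{r+k-1})$. For a set $J$ of numbers, let $G_J$ have the rows $v(\tau)$, $\tau\in J$. For an $r\times(r+k)$ matrix $X$ define
\[
 \Phi(X)=\prod_{J\subseteq\{1,\dots,b\},\ |J|=k}\det\begin{pmatrix}X\\ G_J\end{pmatrix}.
\]
This polynomial has $m=r(r+k)$ variables and degree at most $\Delta=r\binom bk$.

Let $C\subseteq E$ have at most $b$ vulnerable elements. If $e$ is the $j$th of them in increasing order, give it the \emph{tag} $\tau_e=j$. Give a safe element $e\in C$ the tag $\tau_e=b+e$. A \emph{sketch} of $C$ is any matrix
\[
 X=\sum_{e\in C}u_e\,a_e\,v(\tau_e),\qquad u_e\in\{0,1,\dots,\Delta\}.
\]

\begin{lemma}\label{lem:sketch}
A set $C$ with at most $b$ vulnerable elements is resilient if and only if it has a sketch $X$ with $\Phi(X)\ne0$.
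\end{lemma}
\begin{proof}
For a $k$-subset $J$ of $\{1,\dots,b\}$ put $C_J=\{e\in C:\tau_e\notin J\}$. Each $C\setminus C_J$ is a failure, and each failure lies in a set of this form. So $C$ is resilient exactly when every $C_J$ spans.

In the factor for $J$, subtracting multiples of the rows of $G_J$ deletes from $X$ the summands with tags in $J$. If $C_J$ does not span, what remains of $X$ has rank less than $r$, so the factor vanishes on every sketch.

If $C_J$ contains a basis $B$, set $u_e=1$ on $B$ and $u_e=0$ elsewhere. With $A_B$ denoting the matrix of columns $a_e$, $e\in B$, ordered by tag, we get
\[
 \begin{pmatrix}X\\ G_J\end{pmatrix}
 =\begin{pmatrix}A_B&0\\0&I_k\end{pmatrix}
  \begin{pmatrix}G_{\tau(B)}\\ G_J\end{pmatrix}.
\]
The last matrix is a Vandermonde matrix on $r+k$ distinct numbers, so the product is nonsingular. Hence, if $C$ is resilient, every factor of $\Phi(X)$ is a nonzero polynomial in the $u_e$. Their product is nonzero and has degree at most $\Delta$, so it cannot vanish on all of $\{0,\dots,\Delta\}^C$.
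\end{proof}

\begin{theorem}[{\cite{WD}}]\label{thm:linear}
Let $M$ have rank $r\ge1$ and be given by a rational matrix, and let $k\ge1$. For nonnegative costs, any $V$ and disjoint groups, a cheapest resilient set satisfying \eqref{eq:access} can be found, or infeasibility reported, deterministically in
\[
 2^{O(kr(r+k)\log(r+1))}\poly(n,\ell)
\]
bit operations, where $\ell$ includes the length of the matrix. Over an arbitrary field the bound holds with field operations counted at unit cost.
\end{theorem}
\begin{proof}
Build a layered digraph with vertices $(i,j,c)$, where $0\le i\le n$, $0\le j\le b$ and $0\le c\le k+1$. A path from the source $(0,0,0)$ chooses sets $C\subseteq P$ element by element. Here $i$ elements have been decided, $j$ vulnerable ones have been put in $C$, and $c$ is the strength put in $P$ from the current group, capped at $k+1$. The arcs leaving $(e-1,j,c)$ represent three decisions:
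\begin{itemize}[leftmargin=*,itemsep=0pt]
\item omit $e$, with cost $0$ and label $0$;
\item put $e$ in $P\setminus C$, with cost $w(e)$ and label $0$;
\item put $e$ in $C$, with cost $w(e)$ and label $u\,a_e\,v(\tau)$, one arc for each $u\in\{0,\dots,\Delta\}$. If $e$ is safe, $\tau=b+e$. If $e$ is vulnerable, $\tau=j+1$ and we require $j<b$.
\end{itemize}
Each arc leads to the vertex with the updated counters; elements outside the groups leave $c=0$. At the last element of a group, allow only decisions after which $c=k+1$, and then reset $c$ to $0$. Merge the vertices $(n,j,0)$ into the sink.

A source--sink path now specifies a set $P$ satisfying \eqref{eq:access}, a subset $C$ with at most $b$ vulnerable elements, and a sketch of $C$. Every such triple occurs. The path has cost $w(P)$, and its label is the sketch. By Lemmas~\ref{lem:small} and~\ref{lem:sketch}, such a $P$ is resilient exactly when it arises from a path on whose label $\Phi$ is nonzero. Lemma~\ref{lem:path} therefore finds an optimum.

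The digraph has $O(nbk\Delta)$ arcs. Since $\binom bk\le(3b/k)^k\le(6r)^k$,
\[
 \Lambda=(\Delta+1)^{r(r+k)}=2^{O(kr(r+k)\log(r+1))}.
\]
After the denominators of the $a_e$ are cleared, all monomial values are integers of length polynomial in $n$, $\ell$ and $\Delta$. Fraction-free elimination~\cite{Bareiss} performs the rank tests and evaluates the determinants at polynomial bit cost.

Over an arbitrary field $K$, work in $K(z)$ and use $z^i$ in place of each integer tag or multiplier $i$. Lemma~\ref{lem:sketch} needs only that distinct integers give distinct field elements. All entries are then polynomials in $z$ of degree polynomial in $n$ and $\Delta$, so the same elimination uses polynomially many operations in $K$.
\end{proof}

\subsection{Sampling the state matrix}
\begin{theorem}[{\cite{WD}}]\label{thm:random}
For any state graph, nonnegative costs and any vulnerable set, with $d,k\ge1$ and $0<\delta<1$, there is a randomized algorithm using
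\[
 2^{O(kd(d+k)\log(d+1))}\poly(n,\ell,\log(1/\delta))
\]
bit operations that returns only robust placements. If a robust placement exists, it returns a cheapest one with probability at least $1-\delta$. If $d=0$ or $k=0$, the problem is solvable deterministically in polynomial time.
\end{theorem}
\begin{proof}
The last claim was shown at the start of Section~\ref{sec:quota}. For the rest, draw the $\star$ entries of $A$ independently and uniformly from $\{1,\dots,2^h\}$, where $h=n+\lceil\log_2(n/\delta)\rceil$.

If the rows of $A$ indexed by $I$ are independent, a nonzero term of a nonzero $|I|\times|I|$ minor in these rows matches $I$. Conversely, if $I$ is matchable, one such minor is a nonzero polynomial of degree at most $n$ in the $\star$ entries. It vanishes with probability at most $n/2^h$~\cite{Schwartz}. So with probability at least $1-2^nn/2^h\ge1-\delta$, the independent row sets are exactly the matchable sets.

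Stop without output unless $A$ has rank $n-d$. Otherwise take a basis of the left kernel of $A$ as the rows of a $d\times n$ matrix, and call its columns $a_e$. The columns indexed by $Y$ span $\mathbb Q^d$ exactly when no nonzero left kernel vector vanishes on $Y$, that is, when the rows of $A$ indexed by $E\setminus Y$ are independent. Resilience for these columns thus always implies \eqref{eq:match}, and it is equivalent to \eqref{eq:match} on the event above. The columns can be computed in time polynomial in $n$ and $h$. Apply Theorem~\ref{thm:linear} to them, with the source components as groups.
\end{proof}

\section{Discussion and conclusion}\label{sec:end}
The proofs recover the guarantees of~\cite{WD}, including the two matroid theorems behind the exact algorithms. They do not improve the ratio or the running-time bounds. The approximation algorithm still calls a general matching routine, but its analysis uses only the fact that the matching is maximum.

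Randomness is needed only to obtain the vectors $a_e$. The question of a deterministic algorithm for mixed failures with parameter $d+k$ is therefore left where~\cite{WD} leaves it, as is the question of the best approximation ratio for one failure.

\end{document}
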